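# Sharp Rates for Average Treatment Effect Inference in Analytic Hierarchical Interaction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Fan, Lv, Sun and Vossler proved that a deep neural network (DNN) estimate of the average treatment effect (ATE) is asymptotically normal under nearly balanced sample splitting when the regression function is a hierarchical composition of polynomials in $p^*$ variables. They asked whether analytic components can be allowed, and conjectured a nearly parametric rate under infinite smoothness. This paper answers the question affirmatively and determines how far such results can be improved. With analytic components and $p$ covariates, the worst-case optimal rates are governed, up to constant factors, by
$$H_n=(\log n)^{p^*}+p\log\log n .$$
The minimax regression risk is $H_n/n$ at every fixed depth. In models of order and level at least two, imputation from a rate-optimal fit in each treatment arm has error $\sqrt{H_n/n}$, so the training sample must exceed the inference sample by the factor $H_n$. When the propensity score has the same structure, the minimax error over all ATE estimators is $n^{-1/2}+H_n/n$. Root-$n$ estimation is then possible exactly when $p=O(\sqrt n/\log\log n)$. For Gevrey components the exponent $p^*$ is multiplied by the Gevrey order, so no fixed power of $\log n$ serves all infinitely smooth models.

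## 1 Introduction

Under unconfoundedness, the ATE is the mean difference between two regression functions. It can be estimated by imputation from a regression fit, or by a doubly robust correction of that fit [7]. The accuracy of either method depends on the structure of the regression functions. In a hierarchical interaction model they are compositions of functions of only $p^*$ variables. For components of finite smoothness $s$, DNNs attain the squared error $n^{-2s/(2s+p^*)}$ up to logarithms, for any fixed number $p$ of covariates [3, 14, 21]; see also [2].

Du et al. [9] brought this theory to ATE inference. They train a network on one sample and average its predictions over a smaller one. For polynomial components, their Corollary 1 gives asymptotic normality when the two sizes differ by a factor $(\log n)^k$ with $k>p^*+4$. They ask whether this extends to analytic functions, and they conjecture a nearly parametric rate for $s=\infty$. This raises two further questions. Which power of the logarithm is needed? And how large can $p$ be before the inference ceases to be dimension-free?

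Existing results do not determine either answer. Sharp rates for a single analytic function are classical [10], and networks approximate such functions exponentially fast [16, 17]. For compositions, however, the usual entropy argument gives a risk of order $\{(\log n)^{p^*+1}+p\log n\}/n$, and we show that both terms are too large. Efficiency of imputation estimators is known under approximation conditions on the propensity score [6, 13], which Corollary 1 of [9] does not impose. The strongest general results for black-box learners [11, 12] bound the error of a debiased estimator by the stochastic and approximation errors of a function class. They do not identify these errors for our class, and their lower bounds concern other classes.

We first show that the network of [9], at the width used there for polynomials, handles all analytic components and needs only $k>p^*+1$. We then prove matching upper and lower bounds for regression, for imputation fitted arm by arm, and for unrestricted ATE estimation. The critical splitting exponent is $p^*$, and each covariate costs $\log\log n$ effective parameters.

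The main step for the upper bounds is a local entropy estimate that holds for every covariate distribution and needs no identifiability of the components. We approximate the model by a polynomial map of its parameters, in which the coefficients of high order appear only to low powers. We then apply the rank argument for perturbed identity matrices [1]. Covering numbers of polynomial images are usually bounded through a single degree, as in [24]. Here a single degree would put an extra factor $\log\log n$ on the first term of $H_n$.

For the lower bounds, we show that a single-index model with an analytic link contains a spiked tensor model of order proportional to $\log n$. Detection thresholds for spiked tensors involve the logarithm of the order [18], and this is the source of $\log\log n$. The use of mixtures follows [19]. The bound for imputation is a bias–variance trade-off in the spirit of [8], and it limits the plug-in property studied in [4].

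Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A and B.

### 1.1 Notation

We write $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$ for the norm and inner product of $L_2(Q)$. Without a subscript, $Q$ is the law of the regressors, and the subscript $n$ refers to their empirical law. For $\nu\in\mathbb N_0^{p^*}$, let $|\nu|=\sum_i\nu_i$ and let $\Pi_\nu$ be the tensor-product Chebyshev polynomial of the first kind. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the model parameters $p^*,K,l,\theta,\rho,B,\delta$ below, and not on $n$ or $p$. All statements are for sufficiently large $n$.

## 2 ATE inference with infinitely smooth components

### 2.1 Model setting

We observe i.i.d. copies of $(X,T,Y)$, where $T\in\{0,1\}$, $X$ lies in a known compact set $\mathcal X\subset\mathbb R^p$, and
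$$Y=m(X,T)+\varepsilon .$$
Put $m_t=m(\cdot,t)$ and $e(x)=\mathbb P(T=1\mid X=x)$. Under unconfoundedness the ATE is $\tau=\mathbb E[m_1(X)-m_0(X)]$.

**Definition 1.** Fix $\theta\ge1$, $\rho>0$ and $B\ge e^{2\rho}$. The class $\mathcal G$ consists of the functions $g=\sum_\nu c_\nu\Pi_\nu$ on $[-1,1]^{p^*}$ with $|c_\nu|\le B\exp(-\rho|\nu|^{1/\theta})$.

For $\theta=1$, the union of these classes over $(\rho,B)$ is the set of functions analytic near the cube. For $\theta>1$, it consists of infinitely differentiable functions and includes the Gevrey class of order $\theta$. The bound on $B$ ensures that $y_1$ and $y_1y_2$ belong to $\mathcal G$.

**Definition 2.** Let $\mathcal F_0$ consist of the functions $g(a_1,\dots,a_{p^*})$, where $g\in\mathcal G$ and each $a_i$ is affine with $|a_i|\le1$ on $\mathcal X$. For $j\ge1$, let $\mathcal F_j$ consist of the functions
$$\sum_{k=1}^K g_k(f_{1,k},\dots,f_{p^*,k}),\qquad g_k\in\mathcal G,\quad f_{i,k}\in\mathcal F_{j-1},\quad |f_{i,k}|\le1\text{ on }\mathcal X .$$
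Set $\mathcal F=\mathcal F_l$, and let $F$ be a constant bounding its members.

This is the model of [3, 9], with the inputs of each component scaled to the cube. Every such model with real analytic components lies in $\mathcal F$ for $\theta=1$ and suitable $(\rho,B)$. A member of $\mathcal F_j$ bounded by one also belongs to $\mathcal F_{j+1}$.

**Condition 1.**
- (i) $m_0,m_1\in\mathcal F$.
- (ii) $\varepsilon$ is independent of $(X,T)$, and $\mathbb Ee^{\lambda\varepsilon}\le e^{B\lambda^2}$ for all real $\lambda$.
- (iii) $\delta\le e(X)\le1-\delta$ almost surely, where $0<\delta\le1/6$.

Let $\mathcal P$ be the set of laws satisfying Condition 1, and let $\mathcal P_e$ be the subset with $e\in\mathcal F$. The law of $X$ is unknown and otherwise unrestricted. We allow $p$ to vary with $n$ subject to $p^*\le p\le n^{9/10}$, and we define
$$H_n=(\log n)^{\theta p^*}+p\log\log n. \tag{1}$$
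The upper bounds hold for every $\mathcal X$. The lower bounds are proved for
$$\mathcal X^\circ=\{x\in[-1,1]^p:\|x\|_1\le2p^*+2\}.$$
For fixed $p$ their proofs also apply to the whole cube.

### 2.2 ATE inference based on a regression estimate

Let $\mathcal D_1$ be a training sample of size $n$, and $\mathcal D_2$ an independent inference sample of size $n'$. Given an estimate $\hat m$ computed from $\mathcal D_1$, write $\hat\Delta=\hat m_1-\hat m_0$ and
$$\hat\tau_{\mathcal D_1}=\frac1n\sum_{i\in\mathcal D_1}\hat\Delta(X_i),\qquad \hat\tau(\mathcal D_1,\mathcal D_2)=\frac1{n'}\sum_{i\in\mathcal D_2}\hat\Delta(X_i),\qquad \bar\tau=\int\hat\Delta\,dP_X .$$
The first two are the imputation estimators of [9]. The third is the conditional mean of the second given $\mathcal D_1$.

We use two choices of $\hat m$. The first is the *DNN estimate* of [9]. With $\sigma$ the sigmoid, $\mathcal H^{(0)}$ consists of the functions
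$$y\mapsto\mu_0+\sum_{i=1}^M\mu_i\,\sigma\Big(\lambda_{i0}+\sum_{j=1}^{4p^*}\lambda_{ij}\,\sigma(w_{ij0}+w_{ij}^\top y)\Big)$$
whose weights are bounded by $\alpha$. The class $\mathcal H^{(j)}$ consists of the sums $\sum_{k\le K}g_k(f_{1,k},\dots,f_{p^*,k})$ with $g_k\in\mathcal H^{(0)}$ and $f_{i,k}\in\mathcal H^{(j-1)}$. The DNN estimate is any least squares fit over $\mathcal H^{(l)}$ with input $(x,t)$, truncated at a multiple of $\log n$.

The second is the *constrained estimate*
$$\hat m_t\in\arg\min_{f\in\mathcal F}\sum_{i\in\mathcal D_1:\,T_i=t}(Y_i-f(X_i))^2,\qquad t=0,1. \tag{2}$$
It exists because $\mathcal F$ is compact in the supremum norm. We call a learner *arm-wise* if, as in (2), $\hat m_t$ uses only the observations with $T_i=t$.

### 2.3 Doubly robust estimate

Here $n'=n$. Let $\hat m$ be given by (2). Let $\hat e$ be the least squares fit of $T$ on $X$ over $\mathcal F$, computed from $\mathcal D_1$ and clipped to $[\delta,1-\delta]$. The estimate $\hat\tau_{DR}$ is the average over $\mathcal D_2$ of
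$$\psi_i(\hat e,\hat m)=\hat\Delta(X_i)+\Big(\frac{T_i}{\hat e(X_i)}-\frac{1-T_i}{1-\hat e(X_i)}\Big)\big(Y_i-\hat m(X_i,T_i)\big).$$

## 3 Optimal rates of imputation and doubly robust estimators for ATE

We begin with the local entropy bound.

**Proposition 1.** *Let $Q$ be any probability measure on $\mathcal X$, let $f_0\in\mathcal F$, and let $r\ge n^{-2}$. Every $r/2$-separated subset of $\{f\in\mathcal F:\|f-f_0\|_Q\le r\}$ has at most $e^{CH_n}$ elements.*

**Theorem 1.** *The constrained estimate satisfies $\sup_{\mathcal P}\mathbb E\|\hat m-m\|^2\le CH_n/n$. If $\mathcal X=\mathcal X^\circ$, then every estimator satisfies $\sup_{\mathcal P_e}\mathbb E\|\hat m-m\|^2\ge cH_n/n$.*

For fixed $p$, a composition of any fixed depth is thus no harder to estimate than one component, up to a constant factor. Each index coefficient, in contrast, costs $\log\log n$ times as much as a coefficient in linear regression.

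### 3.1 Optimal sample splitting for the imputation estimator

The next theorem answers the question of [9] for the estimator proposed there.

**Theorem 2.** *Let $\theta=1$, and fix $p$ and $\mathcal X$. Assume Condition 1, and assume as in [9] that $m$ is hierarchical jointly in $(x,t)$, meaning that it satisfies Definition 2 on $\mathcal X\times\{0,1\}$. Take $M=\lceil c_1(\log n)^{p^*}\rceil$ and $\alpha=n^{c_2}$ with $c_1,c_2$ sufficiently large. Then the DNN estimate satisfies*
$$\mathbb E|\hat\tau_{\mathcal D_1}-\tau|+\mathbb E|\bar\tau-\tau|\le C\sqrt{(\log n)^{p^*+1}/n},$$
*where $C$ may also depend on $\mathcal X$ and the tuning constants. If $n'\to\infty$ and $n'(\log n)^{p^*+1}/n\to0$, then*
$$\sqrt{n'}\,\big(\hat\tau(\mathcal D_1,\mathcal D_2)-\tau\big)\overset{\mathscr D}{\longrightarrow}N\big(0,\operatorname{Var}(m_1(X)-m_0(X))\big). \tag{3}$$
*If one network is fitted in each arm, the same conclusions hold without the joint assumption. In both cases the fit truncated at $F+1$ has regression risk at most $C(\log n)^{p^*+1}/n$.*

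This width has the same order as in Condition 2 of [9]. Their Corollary 1 therefore extends from polynomial to analytic components, with $k>p^*+1$ in place of $k>p^*+4$. The next theorem removes one more logarithm and shows that no further gain is possible.

**Theorem 3.**

*(i) The constrained estimate satisfies*
$$\sup_{\mathcal P}\big(\mathbb E|\hat\tau_{\mathcal D_1}-\tau|+\mathbb E|\bar\tau-\tau|\big)\le C\sqrt{H_n/n}.$$
*If $n'H_n/n\to0$, then uniformly over $\mathcal P$,*
$$\sqrt{n'}\,\big(\hat\tau(\mathcal D_1,\mathcal D_2)-\tau\big)=\frac1{\sqrt{n'}}\sum_{i\in\mathcal D_2}\big(m_1(X_i)-m_0(X_i)-\tau\big)+o_P(1). \tag{4}$$

*(ii) There are constants $c,C_1$ with the following property. Let $\mathcal X=\mathcal X^\circ$, $p^*\ge2$, $l\ge2$, $p>2p^*$ and $H_n\le\sqrt n$. Let $\hat m$ be any arm-wise learner bounded by a constant. When $p<C_1\log n$, assume also that $\sup_{\mathcal P}\mathbb E\|\hat m-m\|^2=o(H_n^2/n)$. Then*
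$$\sup_{\mathcal P}\mathbb P\Big(|\bar\tau-\tau|\ge c\sqrt{H_n/n}\Big)\ge\frac15,$$
*and the same holds for $\hat\tau_{\mathcal D_1}$. In particular, if $n'H_n/n\to\infty$, then $\sqrt{n'}(\hat\tau(\mathcal D_1,\mathcal D_2)-\tau)$ is not uniformly tight.*

For fixed $p$ and $n=n'(\log n')^k$, the critical exponent is $k=\theta p^*$. It equals $p^*$ for analytic components and is unbounded over infinitely smooth ones. The risk condition in (ii) allows a learner to be suboptimal by almost a factor $H_n$. It is met by every rate-optimal learner, and by the arm-wise networks of Theorem 2 truncated at $F+1$. Once $p\ge C_1\log n$, no risk condition is needed.

**Remark 1.** Part (ii) concerns arm-wise learners because a learner that sees both arms can build a bias correction into $\hat m$. The bound for $\bar\tau$ extends to jointly trained learners if $\bar\tau$ and $\tau$ are averaged over an unknown target population whose covariate density relative to the training population lies in $[1/2,3/2]$. This version covers the joint network of Theorem 2 truncated at $F+1$. It is proved at the end of Section A.5.

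### 3.2 Optimality of the doubly robust estimator

**Theorem 4.**

*(i) The doubly robust estimate satisfies*
$$\sup_{\mathcal P_e}\mathbb E\Big|\hat\tau_{DR}-\frac1n\sum_{i\in\mathcal D_2}\psi_i(e,m)\Big|\le\frac{CH_n}{n}.$$

*(ii) If $\mathcal X=\mathcal X^\circ$, then, with the infimum over all estimators based on $n$ observations,*
$$\inf_{\hat\tau}\sup_{\mathcal P_e}\mathbb E|\hat\tau-\tau|\asymp\frac1{\sqrt n}+\frac{p\log\log n}{n}.$$

By (i), the efficient linear expansion behind Theorem 3 of [9] holds whenever $p=o(\sqrt n/\log\log n)$. By (ii), no estimator is uniformly root-$n$ consistent when $p\log\log n/\sqrt n\to\infty$. The lower bound uses only single-index models, so it holds for every $p^*$, $K$ and $l$.

## 4 Discussions

We have found the exact order of the regression risk, the sample splitting ratio and the ATE risk in analytic and Gevrey hierarchical models. The lower bounds are uniform statements, and their least favorable laws depend on $n$. The term $p\log\log n$ is attained with dummy-coded categorical covariates and may be smaller on other domains. As in [9], the estimators are global least squares solutions, and we make no computational claim.

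Two questions about the unconstrained network remain open. When it is fitted arm by arm, its splitting exponent lies between $p^*$ and $p^*+1$, and we have not located it. When it is fitted jointly, our lower bound requires the target population of Remark 1. The architecture itself loses nothing: by Lemma 2, for analytic components the optimal estimate (2) is within $1/n$ of a network of the width used in Theorem 2.

## Appendix A: Proofs of main results

Throughout the proofs, $d=p^*$.

### A.1 Proof of Proposition 1

*Step 1: a polynomial parametrization.* Let $k=\lceil A_1\log n\rceil$, $k_0=\lceil A_0\log k\rceil$ and $R=k^\theta$, where $A_0,A_1$ are large constants. Give the index $\nu$ the weight $w(\nu)=\lceil|\nu|^{1/\theta}\rceil$. Then $|c_\nu|\le Ce^{-\rho w(\nu)}$, and $w(\nu)\le k$ is equivalent to $|\nu|\le R$. For $g\in\mathcal G$ and $z\in\mathbb C$, define
$$g^z=\sum_{w(\nu)\le k_0}c_\nu\Pi_\nu+\sum_{k_0<w(\nu)\le k}z^{w(\nu)}c_\nu\Pi_\nu .$$

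By Markov's inequality, the $i$th derivative of the Chebyshev polynomial of degree $j$ is bounded by $j^{2i}$ on $[-1,1]$. Let $y\in[-1,1]^d$, and let $h\in\mathbb C^d$ satisfy $\|h\|_\infty\le R^{-2}$. For $|\nu|\le R$, Taylor's formula gives
$$|\Pi_\nu(y+h)-\Pi_\nu(y)|\le e^{R^2\|h\|_\infty}-1\le2R^2\|h\|_\infty .$$
Hence, for $|z|\le e^{\rho/2}$,
$$|g^z(y+h)-g(y)|\le CR^2\|h\|_\infty+b(z), \tag{5}$$
where $b(z)=Ce^{-\rho k_0/4}$ for $z\ne1$ and $b(1)=Ce^{-\rho k/4}$.

Given $f\in\mathcal F$, fix a representation, and let $f^z$ be obtained by replacing every component $g$ by $g^z$. Choose $A_0$ so large that $(CR^2)^l\,Ce^{-\rho k_0/4}\le R^{-2}$. Induction over the levels shows that (5) applies at each component, and that
$$|f^z(x)-f(x)|\le(CR^2)^l\,b(z),\qquad x\in\mathcal X,\quad|z|\le e^{\rho/2}.$$
In particular, the polynomial $z\mapsto f^z(x)$ is bounded by $F+1$ on this disc. Let $\tilde f(x)$ be the sum of its coefficients of order at most $k$. Cauchy's estimate gives $|\tilde f-f^1|\le Ce^{-\rho k/2}$. For large $A_1$ we conclude that
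$$\sup_{\mathcal X}|\tilde f-f|\le n^{-2}/8. \tag{6}$$

Let $\gamma$ collect the coefficients of the affine functions, together with the $c_\nu$ with $w(\nu)\le k$ from all components. The number of components is a constant. Call $c_\nu$ *high* if $w(\nu)>k_0$, and call all other coordinates of $\gamma$ *low*. Then $\tilde f(x)$ is a fixed polynomial in $(\gamma,x)$, and its degree in the low coordinates is at most $(R+1)^{l+1}$. The high coordinates and $z$ enter $f^z$ only through the products $z^{w(\nu)}c_\nu$. So $\tilde f$ has *weighted* degree at most $k$ in the high coordinates.

*Step 2: counting monomials.* Let $A\ge1$ and $t=\lceil AH_n\rceil$. Let $V$ be the space of polynomials in $\gamma$ with low degree at most $2t(R+1)^{l+1}$ and weighted high degree at most $2tk$.

The number $q$ of low coordinates satisfies $p\le q\le C(p+k_0^{\theta d})$. Thus $q\log k\le CH_n$ and $t/q\le Ak^C$. Since $\binom{q+u}{q}\le\{e(1+u/q)\}^q$, the logarithm of the number of low monomials is at most $CH_n(1+\log A)$.

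For every $\lambda>0$, the number of high monomials is at most $e^{2\lambda tk}\prod(1-e^{-\lambda w(\nu)})^{-1}$, with the product over the high coordinates. Take $\lambda=1/(Ak)$ and use $(1-e^{-y})^{-1}\le1+1/y$. At most $Cu^{\theta d}$ high coordinates have weight at most $u$. Grouping the weights into the intervals $(2^{-i-1}k,2^{-i}k]$ bounds the logarithm of the count by
$$\frac{2t}A+C\sum_{i\ge0}(2^{-i}k)^{\theta d}\log(1+2^{i+1}A)\le CH_n(1+\log A).$$
Consequently, with $C$ independent of $A$,
$$\log\dim V\le CH_n(1+\log A). \tag{7}$$

*Step 3: a rank argument.* Suppose that the ball contains $N=\lceil e^{t/144}\rceil$ functions $f_1,\dots,f_N$ that are $r/2$-separated, with parameters $\gamma_1,\dots,\gamma_N$. By (6), $r/4\le\|\tilde f_i-\tilde f_j\|_Q\le3r$ for $i\ne j$. Consider the matrix
$$G_{ij}=\Big(1-\frac{\|\tilde f_i-\tilde f_j\|_Q^2}{9r^2}\Big)^t .$$
Its diagonal entries are one, and its other entries lie in $[0,e^{-t/144}]$. It is strictly diagonally dominant, so its rank is $N$. Each column lists the values at $\gamma_1,\dots,\gamma_N$ of a polynomial in $V$, so its rank is at most $\dim V$. By (7), $A/144\le C(1+\log A)$. This fails for a sufficiently large constant $A$, which proves the proposition. ∎

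### A.2 Some key lemmas

The four lemmas below are proved in Appendix B. The first is a standard bound for offset empirical processes; compare [15].

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d., let $\mathcal C$ be a class of functions containing $0$, and let $H\ge1$. Suppose that for all values of the $Z_i$ and all $1/n\le u\le r$, the set $\{h\in\mathcal C:\|h\|_n\le r\}$ is covered by $(er/u)^H$ balls of $\|\cdot\|_n$-radius $u$.*

*(i) Given the $Z_i$, let the $\zeta_i$ be independent, centered and uniformly sub-Gaussian. Let $\varphi$ be Lipschitz with $\varphi(0)=0$. Then, with $C$ depending on the sub-Gaussian and Lipschitz constants,*
$$\mathbb E\sup_{h\in\mathcal C}\Big\{\frac1n\sum_i\zeta_i\varphi(h(Z_i))-\|h\|_n^2\Big\}\le\frac{CH}n .$$

*(ii) If $\mathcal C$ is bounded by a constant, then $\mathbb E\sup_h(\|h\|^2-2\|h\|_n^2)$ and $\mathbb E\sup_h(\|h\|_n^2-2\|h\|^2)$ are at most $CH/n$.*

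**Lemma 2.** *Let $\theta=1$, fix the domain, and take $M,\alpha$ as in Theorem 2. Every $f\in\mathcal F$ is within $1/n$ of a member of $\mathcal H^{(l)}$ in the supremum norm.*

**Lemma 3.** *There is $c_*>0$ with the following property. Let $\Gamma\subset[-1,1]^d$ be the product grid of the zeros of the Chebyshev polynomial of degree $\lfloor c_*(\log n)^\theta\rfloor$, and let $|\lambda|,|\lambda'|\le n^{-1/75}$.*

*(i) For every $u:\Gamma\to\{-1,1\}$, the function $\lambda u$ extends to a member of $\mathcal G$ bounded by one.*

*(ii) For $0\le\kappa\le c_*\log n$, the function $g(y)=\lambda\cos(\kappa y_1+\lambda'\sin\kappa y_1)$ belongs to $\mathcal G$, and so does $1/2+g$.*

Write $D=|\Gamma|\asymp(\log n)^{\theta d}$. Every amplitude $\eta$ used below satisfies $\eta^2\le H_n/n$, and hence $\eta\le n^{-1/25}$.

We next define the covariate law $Q$ for the lower bounds. Call integers $J\ge0$ and $q\ge1$ *admissible* if
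$$2d+1+qJ\le p\qquad\text{and}\qquad\kappa:=\pi(J+1)(2d+2)\le c_*\log n .$$
Under $Q$, let $X=(X^{(1)},X^{(2)},V,W,0,\dots,0)$ have the following independent parts.

- $X^{(1)}$ and $X^{(2)}$ are uniform on $\Gamma$.
- $V$ is uniform on $[-1,1]$.
- $W\in\mathbb R^{qJ}$ is $1/J$ times the dummy coding of independent variables $I_1,\dots,I_J$, each uniform on $\{1,\dots,q\}$. It is absent if $J=0$.

Then $X\in\mathcal X^\circ$. For $\beta\in[-\pi,\pi]^{qJ}$, define the linear phase
$$\phi_\beta(X)=\pi V+J\beta^\top W=\pi V+\sum_{b=1}^J\beta_{b,I_b}.$$
It is uniform modulo $2\pi$ under $Q$. Since $|\phi_\beta|\le\kappa$ on $\mathcal X^\circ$, Lemma 3(ii) applies with the index $y_1=\phi_\beta/\kappa$. For $j\ne0$, put
$$\omega_j(\beta,\beta')=\int e^{\mathrm ij(\phi_\beta-\phi_{\beta'})}\,dQ=\prod_{b=1}^J\frac1q\sum_{a=1}^qe^{\mathrm ij(\beta_{b,a}-\beta'_{b,a})}.$$
Integrating over $V$ gives $\langle\cos\phi_\beta,\cos\phi_{\beta'}\rangle_Q=\frac12\operatorname{Re}\omega_1$. When $\beta$ is uniform on its cube, the law of $|\omega_j(\beta,\beta')|$ depends on neither $j$ nor $\beta'$. Let $\omega$ have this law.

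**Lemma 4.**

*(i) If $p\ge(\log n)^{3/4}$, there are admissible $J,q$ with $\mathbb P(\omega>1/2)\le\exp(-cp\log\log n)$.*

*(ii) There are constants $C_1,c_3$ such that, if $p\ge C_1\log n$, some admissible $J,q$ satisfy*
$$\mathbb E\,\omega^4\le2n^{-8},\qquad\mathbb E\exp(c_3\,\omega\,p\log\log n)=1+o(1).$$

### A.3 Proof of Theorem 1

Let $\mathcal C$ consist of the functions $(x,t)\mapsto f_t(x)-m_t(x)$ with $f_0,f_1\in\mathcal F$. By Proposition 1, a ball of radius $r\ge n^{-2}$ in $\mathcal F$ is covered by $e^{CH_n}$ balls of radius $r/2$ centered in $\mathcal F$. Iterating this for the empirical measure of each arm verifies the hypothesis of Lemma 1 with $H=CH_n$.

For $h=\hat m-m$, the least squares property gives
$$\|h\|_n^2\le\frac4n\sum_i\varepsilon_ih(X_i,T_i)-\|h\|_n^2 .$$
The two parts of Lemma 1 now yield
$$\mathbb E\|\hat m-m\|_n^2+\mathbb E\|\hat m-m\|^2\le CH_n/n. \tag{8}$$

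For the lower bound, take $e=1/2$, $m_0=m_1$ and standard Gaussian errors. Suppose that $\mathcal F$ contains $N$ functions whose pairwise distances are of order $\eta$, where $N\to\infty$ and $n\eta^2\le c\log N$ for a small constant $c$. By Fano's lemma [22, Chapter 2], the minimax risk is then at least a constant multiple of $\eta^2$. We give two such families.

First, let the leading $d$ covariates be uniform on $\Gamma$, and set the others to zero. Lemma 3(i) and the Varshamov–Gilbert lemma provide $e^{cD}$ functions $\eta u$ with the required distances. This gives the bound $cD/n$, which suffices when $p<(\log n)^{3/4}$.

Otherwise use the design of Lemma 4(i). Choose a maximal set of vectors $\beta$ with pairwise $|\omega_1|\le1/2$. Every vector has $|\omega_1|>1/2$ with some member of this set. Its size is therefore at least $1/\mathbb P(\omega>1/2)\ge\exp(cp\log\log n)$. The functions $\eta\cos\phi_\beta$ belong to $\mathcal F$, and their squared distances are $\eta^2(1-\operatorname{Re}\omega_1)\in[\eta^2/2,3\eta^2/2]$. This gives the bound $cp\log\log n/n$. ∎

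### A.4 Proofs of Theorem 3(i) and Theorem 2

Consider first the constrained estimate, and let $h=\hat m-m$. By overlap, $|\bar\tau-\tau|\le C\|h\|$. Also,
$$|\hat\tau_{\mathcal D_1}-\tau|\le\Big|\frac1n\sum_i(m_1-m_0)(X_i)-\tau\Big|+\frac1n\sum_i|h(X_i,T_i)|+\frac1n\sum_i|h(X_i,1-T_i)|. \tag{9}$$
The first term has mean $O(n^{-1/2})$, and (8) controls the second. For the third, apply Lemma 1(ii) with $Z_i=(X_i,1-T_i)$. The law of $Z_i$ has density at most $1/\delta$ relative to that of $(X_i,T_i)$, so (8) again gives $C\sqrt{H_n/n}$.

Given $\mathcal D_1$, the remainder in (4) has mean $\sqrt{n'}(\bar\tau-\tau)$ and variance at most $C\|h\|^2$. This proves Theorem 3(i).

We turn to Theorem 2. Lemma 2 provides $h_0\in\mathcal H^{(l)}$ with $|h_0-m|\le1/n$. A network has $O(M)$ weights in $[-\alpha,\alpha]$ and is $n^C$-Lipschitz in them. Hence $\mathcal H^{(l)}$ has a uniform $1/n$-net of size $e^{CM\log n}$, and Lemma 1 applies to $\mathcal H^{(l)}-h_0$ with $H=C(\log n)^{d+1}$.

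Let $\tilde m$ be the untruncated fit, and now put $h=\tilde m-h_0$. The least squares property gives $\|h\|_n^2\le2\langle\varepsilon,h\rangle_n+2\|h\|_n/n$, and therefore
$$\|h\|_n^2\le8\langle\varepsilon,h\rangle_n-\|h\|_n^2+8n^{-2}.$$
By Lemma 1(i), $\mathbb E\|\tilde m-m\|_n^2\le CH/n$.

Let $\check m$ be $\tilde m$ truncated at $F+1$. Truncation increases neither the error nor the covering numbers. Lemma 1(ii) therefore bounds the expected squared error of $\check m$ by $CH/n$, both in the population and at the points $(X_i,1-T_i)$.

The DNN estimate $\hat m$ differs from $\check m$ only where $|\check m-m|\ge1$. Thus, pointwise,
$$|\hat m-m|\le|\check m-m|+C(\log n)(\check m-m)^2 .$$
The expected absolute error of $\hat m$ is consequently at most $C\sqrt{H/n}$, in the population and in both averages in (9). Moreover, $\mathbb E\|\hat m-m\|^2\to0$. The argument above gives (4), and the central limit theorem gives (3). For arm-wise fitting, apply the same proof to the class of pairs of networks. ∎

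### A.5 Proof of Theorem 3(ii)

If $p\ge C_1\log n$, take $Q$ from Lemma 4(ii). Otherwise take $J=0$. In the latter case $p\log\log n\le(\log n)^{\theta d}$ because $d\ge2$, and so $H_n\asymp D$. Let $\eta^2=c_0H_n/n$ with $c_0$ small. Draw uniformly random sign functions $u_1,u_2$ on $\Gamma$ and a uniform $\beta$, independently, and set
$$\xi(X)=u_1(X^{(1)})\,u_2(X^{(2)})\cos\phi_\beta(X).$$
Then $|\xi|\le1$, $\int\xi\,dQ=0$ and $\|\xi\|_Q^2=1/2$. By Lemma 3, each of the three factors, multiplied by $\pm\eta^{1/3}$, agrees on the support of $Q$ with a member of $\mathcal F_0$ bounded by one. Since $y_1y_2\in\mathcal G$ and $l\ge2$, we have $\pm\eta\xi\in\mathcal F$.

*Step 1: four laws.* For $a,b\in\{-1,1\}$, take standard Gaussian errors and
$$m_1=a\eta\xi,\qquad m_0=0,\qquad dP_X=(1+b\xi/2)\,dQ,\qquad e=\frac1{4(1+b\xi/2)}\in\Big[\frac16,\frac12\Big].$$
These laws belong to $\mathcal P$, and their ATEs are $\tau_{ab}=ab\eta/4$.

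In each of them, $\mathbb P(T=1)=1/4$, treated covariates have law $Q$, and control covariates have law $(1+2b\xi/3)\,dQ$. Given $\xi$, the law of the treated data depends only on $a$, and that of the control data only on $b$. We couple the four experiments accordingly. They share the treatment indicators and the treated covariates, with one set of treated responses for each $a$ and one independent set of control observations for each $b$.

An arm-wise learner produces fits $\hat m_1^a$ and $\hat m_0^b$. Terms that depend on only one sign cancel in the alternating sum, so
$$\sum_{a,b}ab\,(\bar\tau_{ab}-\tau_{ab})=\sum_aa\,\langle\hat m_1^a,\xi\rangle_Q-\eta. \tag{10}$$

*Step 2: the treated fit is nearly orthogonal to $\xi$.* We show that $\langle\hat m_1^a,\xi\rangle_Q=o_P(\eta)$, with probability taken over both $\xi$ and the data. By symmetry, assume $a=1$.

Let $L_\xi$ be the likelihood ratio of the treated data relative to $m_1=0$, and let $\mathbb E_0$ be expectation under $m_1=0$. Let $\xi'$ be an independent copy of $\xi$, and put $S=\langle\xi,\xi'\rangle_Q$. Since $n\eta^4\le1$,
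$$\mathbb E_0L_\xi L_{\xi'}=\Big(1+\frac14\int(e^{\eta^2\xi\xi'}-1)\,dQ\Big)^n\le\exp(c_0H_n|S|+1).$$

We have $2|S|\le|s_1s_2\,\omega_1|$, where $s_1,s_2$ are independent averages of $D$ independent signs. We claim that $\mathbb Ee^{2c_0H_n|S|}\le C$ for small $c_0$. If $p\log\log n>(\log n)^{\theta d}$, this follows from Lemma 4(ii). Otherwise $H_n\le CD$, and it follows from $2|s_1s_2|\le s_1^2+s_2^2$ and the sub-Gaussianity of $\sqrt D\,s_i$.

For $v>0$, let $\mathcal E=\{\|\hat m_1\|_Q^2\le v\}$. Apply the Cauchy–Schwarz inequality in $L_2(Q\otimes Q)$, then under $\mathbb E_0$, and finally under the prior. This gives
$$\begin{aligned}
\mathbb E\big[\langle\hat m_1,\xi\rangle_Q^2;\mathcal E\big]
&=\mathbb E_0\big[\big\langle\hat m_1\otimes\hat m_1,\ \mathbb E_\xi(L_\xi\,\xi\otimes\xi)\big\rangle;\mathcal E\big]\\
&\le v\,\big\{\mathbb E_{\xi,\xi'}\big(S^2\,\mathbb E_0L_\xi L_{\xi'}\big)\big\}^{1/2}\le Cv\,(\mathbb ES^4)^{1/4}.
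\end{aligned} \tag{11}$$

If $p\ge C_1\log n$, choose a constant $v$ for which $\mathcal E$ always holds. By Lemma 4(ii), (11) is $O(n^{-2})=o(\eta^2)$.

If $p<C_1\log n$, the risk assumption gives $\mathbb E\|\hat m_1\|_Q^2=o(D^2/n)$. We can then choose $v=o(D^2/n)$ with $\mathbb P(\mathcal E)\to1$. Since $\mathbb ES^4\le9D^{-4}$, (11) is $o(D/n)=o(\eta^2)$.

*Step 3: conclusion.* By (10), with probability tending to one, at least one of the four errors exceeds $\eta/5$ in absolute value. Hence for some fixed $(\xi,a,b)$ this happens with probability at least $1/4-o(1)$.

For $\hat\tau_{\mathcal D_1}$, the sum on the right of (10) is replaced by
$$\frac1n\sum_{i:T_i=0}\sum_{a,b}ab\,\hat m_1^a(X_i^b).$$
Given $\xi$ and the treated data, its mean is $(4n_0/3n)\sum_aa\langle\hat m_1^a,\xi\rangle_Q$, where $n_0$ is the number of controls. Its variance is $O(1/n)=o(\eta^2)$, so the same conclusion holds. The assertion about splitting follows from $\hat\tau(\mathcal D_1,\mathcal D_2)-\bar\tau=O_P(1/\sqrt{n'})$.

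For Remark 1, keep the same regression functions. Take the training law $P_X=Q$ with $e=1/4$, and the target law $(1+b\xi/2)\,dQ$. The whole training sample now depends only on $a$, and its likelihood ratio is $L_{a\xi}$. Equations (10) and (11) hold with $\hat m_1-\hat m_0$ in place of $\hat m_1$. The risk assumption is used only for these laws. Their regression functions $ta\eta\xi(x)$ are products of four level-zero functions of $(x,t)$, so they satisfy the joint assumption of Theorem 2. ∎

### A.6 Proof of Theorem 4

The proof of (8) also gives $\mathbb E\|\hat e-e\|^2\le CH_n/n$. Given $\mathcal D_1$, the differences $\psi_i(\hat e,\hat m)-\psi_i(e,m)$ are i.i.d. with mean
$$\int(\hat e-e)\Big(\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\Big)dP_X$$
and variance at most $C(\|\hat e-e\|^2+\|\hat m-m\|^2)$. Their average therefore has expected absolute value at most $C(H_n+\sqrt{H_n})/n$. This proves (i). The variables $\psi_i(e,m)$ have mean $\tau$ and bounded variance, so splitting the sample in half gives the upper bound in (ii).

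The lower bound $cn^{-1/2}$ follows by comparing $m=0$ with $m(x,t)=t/\sqrt n$, under $e=1/2$ and Gaussian errors. It remains to treat $p\ge C_1\log n$.

Take $Q$ from Lemma 4(ii), and let $\eta^2=c_0\,p\log\log n/n$. Define $P_\beta$ by $X\sim Q$, standard Gaussian errors, and
$$e=\frac12+\eta\cos\phi_\beta,\qquad m_t=\eta\cos\big(\phi_\beta+2(2t-1)\eta\sin\phi_\beta\big).$$
By Lemma 3(ii), $P_\beta\in\mathcal P_e$. With $U$ uniform on the circle,
$$\tau(P_\beta)=-2\eta\,\mathbb E[\sin U\,\sin(2\eta\sin U)]\le-\eta^2 .$$

Under $P_\beta$, the treatment $T$ is a fair coin. Given $T=t$, the phase has density $\{1+2(2t-1)\eta\cos\phi\}/(2\pi)$. The expression in braces is the derivative of $\phi+2(2t-1)\eta\sin\phi$, so this transformed phase is uniform on the circle. Consequently, in both arms $Y$ is distributed as $\eta\cos U+Z$, where $Z$ is standard normal and independent of $U$.

Let $P_0$ make $X$, $T$ and $Y$ independent with these marginals. It belongs to $\mathcal P_e$, with $m=0$, $e=1/2$ and error $\eta\cos U+Z$. Thus $\tau(P_0)=0$.

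The likelihood ratio $dP_\beta/dP_0$ has the form $\Lambda(\phi_\beta(X),T,Y)$, where $\Lambda(\cdot,t,y)$ has average one over the circle. Let $\Lambda_j(t,y)$ be its Fourier coefficients, and put $\lambda_j=\mathbb E_0|\Lambda_j(T,Y)|^2$. Integration over $V$ removes all products of different frequencies, and hence
$$\mathbb E_0\Big[\frac{dP_\beta}{dP_0}\frac{dP_{\beta'}}{dP_0}\Big]=1+\sum_{j\ne0}\lambda_j\,\omega_j(\beta,\beta').$$
Taking $\beta'=\beta$ shows that $\sum_{j\ne0}\lambda_j=\chi^2(P_\beta\|P_0)$. By convexity in the second argument, this is at most the largest $\chi^2$-divergence between the conditional laws of $(T,Y)$ at two phases. The treatment probabilities and the Gaussian means of two such laws differ by at most $2\eta$. Therefore $\sum_{j\ne0}\lambda_j\le C\eta^2$.

Let $\bar P$ be the mixture of $P_\beta^{\otimes n}$ over uniform $\beta$. Every $|\omega_j|$ has the law of $\omega$. Jensen's inequality, with weights proportional to $\lambda_j$, gives
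$$1+\chi^2(\bar P\|P_0^{\otimes n})\le\mathbb E\exp\Big(n\sum_{j\ne0}\lambda_j|\omega_j|\Big)\le\mathbb Ee^{Cn\eta^2\omega}=1+o(1),$$
where the last step uses Lemma 4(ii) and a small $c_0$. The total variation distance between $\bar P$ and $P_0^{\otimes n}$ tends to zero, while the ATEs differ by at least $\eta^2$. Every estimator thus has worst-case absolute risk at least $c\eta^2$. ∎

## Appendix B: Additional proofs and technical details

### B.1 Proof of Lemma 1

Condition on the $Z_i$. Let $S(r)$ be the supremum of $n^{-1}\sum_i\zeta_i\varphi(h(Z_i))$ over $\|h\|_n\le r$, where $r\ge n^{-1/2}$. Passing to a $1/n$-net changes it by at most $C\|\zeta\|_n/n$. On the net, the process has sub-Gaussian increments for the metric $C\|\cdot\|_n/\sqrt n$, and the entropy integral in $\|\cdot\|_n$ is at most $Cr\sqrt H$. The tail form of Dudley's inequality [23, Theorem 8.1.6] gives $\mathbb ES(r)^4\le Cr^4(H/n)^2$.

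With $r_j=2^j\sqrt{H/n}$, the supremum in (i) is at most
$$S(r_0)+\sum_{j\ge1}\big(S(r_j)-r_{j-1}^2\big)_+ .$$
Since $(S-a)_+\le S^4/a^3$, the $j$th term has mean at most $C4^{-j}H/n$. This proves (i).

For (ii), let $P_n$ be the empirical measure and $P_n'$ an independent copy. By Jensen's inequality and symmetrization with independent signs $\zeta_i$, both expectations are at most
$$\mathbb E\sup_h\Big\{\frac32(P_n'-P_n)h^2-\frac12(P_n'+P_n)h^2\Big\}\le\mathbb E\sup_h\frac1n\sum_i(3\zeta_i-1)h(Z_i)^2 .$$
The map $y\mapsto3y^2$ is Lipschitz on bounded sets, so (i) applies. ∎

### B.2 Proof of Lemma 2

Exponential approximation of analytic functions by sigmoid networks goes back to [16]. We give a direct construction because we need weights of polynomial size.

When $\theta=1$, the members of $\mathcal G$ extend holomorphically, with a common bound, to a fixed neighborhood of the cube. For some $a>1$, the function $g(\log v_1,\dots,\log v_d)$ is therefore holomorphic and bounded on a fixed neighborhood of $[e^{-a},e^a]^d$. Truncate its Chebyshev series on this box and expand in monomials. This gives
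$$\sup_{y\in[-a,a]^d}\Big|g(y)-\sum_{\nu\in\{0,\dots,k\}^d}b_\nu e^{\nu^\top y}\Big|\le Ce^{-ck},\qquad|b_\nu|\le e^{Ck}.$$

For $z\le0$ we have $\sigma(\sigma(z))=1/2+e^z/4+O(e^{2z})$. Hence, for $L\ge adk$,
$$4e^L\big\{\sigma(\sigma(\nu^\top y-L))-1/2\big\}=e^{\nu^\top y}+O(e^{2adk-L}).$$
Take $L$ to be a large multiple of $k$. We obtain a member of $\mathcal H^{(0)}$ with $(k+1)^d$ terms and weights at most $e^{Ck}$, whose error on $[-a,a]^d$ is at most $Ce^{-ck}$.

Replace every component of $f$ by such a network. On a fixed domain the affine indices can be written with bounded coefficients, and they are absorbed into the first layer. The components are uniformly Lipschitz on $[-a,a]^d$. By induction over the levels, all inputs stay in this cube and the final error is at most $Ce^{-ck}$. Taking $k$ to be a large multiple of $\log n$ completes the proof. ∎

### B.3 Proof of Lemma 3

By discrete orthogonality, the polynomial interpolating $u$ on $\Gamma$ has at most $D$ nonzero Chebyshev coefficients. Each is at most $2^d$ in absolute value and has index $|\nu|\le dc_*(\log n)^\theta$. Part (i) follows once $\rho(dc_*)^{1/\theta}\le1/100$.

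For (ii), take also $c_*e^\rho\le1/100$. On the Bernstein ellipse of parameter $e^\rho$, we have $|\operatorname{Im}\kappa y_1|\le(\log n)/100$. Hence $|\lambda'\sin\kappa y_1|\le1$, and $|g|\le e\,n^{1/100-1/75}\le1/4$. By Bernstein's estimate [20, Theorem 8.1], the $j$th Chebyshev coefficient of $g$ is at most $e^{-\rho j}/2$ in absolute value. Both assertions follow. ∎

### B.4 Proof of Lemma 4

Fix an integer $q_0\ge2$, and let $q$ be a multiple of $q_0$. Split each of the $J$ sums defining $\omega$ into groups of size $q_0$. The triangle inequality and the arithmetic–geometric mean inequality give $\omega\le\bar A^J$. Here $\bar A$ is the average of $N=qJ/q_0$ independent copies of
$$A=\Big|\frac1{q_0}\sum_{a=1}^{q_0}e^{\mathrm iU_a}\Big|\in[0,1],$$
with independent uniform angles $U_a$. Since $\mathbb EA\le q_0^{-1/2}$, Hoeffding's inequality [5, Theorem 2.8] yields
$$\mathbb P\big(\omega>(2/\sqrt{q_0})^J\big)\le\exp(-2qJ/q_0^2). \tag{12}$$

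If $\omega>e^{-\sqrt J}$, then $\bar A>1-J^{-1/2}$, and at least half of the copies exceed $1-2J^{-1/2}$. Because
$$A\le1-\frac2{q_0}\Big(1-\Big|\cos\frac{U_1-U_2}2\Big|\Big),$$
each copy does so with probability at most $C\sqrt{q_0}\,J^{-1/4}$. For large $J$, it follows that
$$\mathbb P\big(\omega>e^{-\sqrt J}\big)\le2^N\big(C\sqrt{q_0}\,J^{-1/4}\big)^{N/2}\le\exp\Big(-\frac{qJ\log J}{10q_0}\Big). \tag{13}$$

For (i), take $J=\lfloor\sqrt{\log n}\rfloor$, $q_0=2$, and the largest admissible even $q$. Then $qJ\ge p/2$, and (13) gives the claim.

For (ii), take the largest $J$ with $\kappa\le c_*\log n$, so that $J\asymp\log n$. Choose the constant $q_0$ so that $(2/\sqrt{q_0})^J\le n^{-2}$. Let $q$ be the largest admissible multiple of $q_0$. For large $C_1$ we again have $qJ\ge p/2$. With $L=c_3\,p\log\log n$, inequalities (12) and (13) give
$$\mathbb E\big[e^{L\omega};\ \omega>n^{-2}\big]\le\exp\Big(Le^{-\sqrt J}-\frac p{q_0^2}\Big)+\exp\Big(L-\frac{p\log J}{20q_0}\Big)\le n^{-8},$$
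provided that $c_3$ is small and $C_1$ is large. Since $Ln^{-2}\to0$, both claims follow. ∎

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18:3–15, 2009.

[2] Y. Baraud and L. Birgé. Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.*, 50:285–314, 2014.

[3] B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.*, 47:2261–2285, 2019.

[4] P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 31:1033–1053, 2003.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] X. Chen, Y. Liu, S. Ma and Z. Zhang. Efficient estimation of general treatment effects using neural networks with a diverging number of confounders. arXiv:2009.07055, 2020.

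[7] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 21:C1–C68, 2018.

[8] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 51:1510–1533, 2023.

[9] X. Du, Y. Fan, J. Lv, T. Sun and P. Vossler. Dimension-free average treatment effect inference with deep neural networks. arXiv:2112.01574, 2021.

[10] Y. K. Golubev, B. Y. Levit and A. B. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 2:167–181, 1996.

[11] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

[12] Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

[13] F. Han and P. Ding. Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692, 2026.

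[14] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 49:2231–2249, 2021.

[15] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*, 2015.

[16] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.*, 8:164–177, 1996.

[17] J. A. A. Opschoor, C. Schwab and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constr. Approx.*, 55:537–582, 2022.

[18] A. Perry, A. S. Wein and A. S. Bandeira. Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.*, 56:230–264, 2020.

[19] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321, 2009.

[20] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

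[21] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48:1875–1897, 2020.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
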